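# Reconfiguring Robot Swarms with Uniform Unit Steps is PSPACE-Complete on Two Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit square tiles on a grid board with blocked cells, where a global signal moves all tiles one step in a common direction. The *reconfiguration problem* asks whether one given configuration can be turned into another. We ask how many rows a board needs before this problem becomes hard, and show that two are enough. Our boards are *combs*: one open row with single-cell notches above it. With four directions, reconfiguration on combs is PSPACE-complete, both for labeled and for unlabeled tiles. For unlabeled tiles on combs we also classify every smaller set of directions: the problem is NP-complete if the set contains two perpendicular directions, and is in P otherwise. Connected boards with one row admit a polynomial-time algorithm.

## 1 Introduction

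In the tilt model of Becker et al. [3], unit square tiles lie on a board of open and blocked cells, and all tiles obey the same signal. In the original model a signal slides each tile as far as it can go. We work in the single-step variant [4], where it moves each tile by one cell. Three problems are standard. *Occupancy* asks whether some tile can reach a given cell, *relocation* whether a given tile can, and *reconfiguration* whether an entire target configuration can be reached.

Caballero et al. [6] looked for the simplest hard versions of these problems by limiting both the directions and the board geometry. Their relocation boards are monotone chains of small gadgets, which descend diagonally and so are both wide and tall. This suggests a question that their hierarchy of geometries does not address: **how many rows does a hard board need, and does the answer depend on the available directions?**

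Two rows would seem to be too few. A connected board of height two has no interior obstacles and no room for wires to cross. Moreover, a single vertical step already moves every tile as far as it can go. We show that such boards nevertheless have the full complexity of general reconfiguration.

### 1.1 Previous Work

For single steps, Caballero et al. [6] showed that occupancy is in P. They also showed that relocation on monotone boards is NP-complete with two or three directions, and that reconfiguration on connected boards is NP-complete with two. Relocation with two directions was later proved NP-complete on obstacle-free squares [8]. Forming a given shape without obstacles is also NP-hard [1].

With four directions, relocation and unlabeled reconfiguration are PSPACE-complete on general boards ([7]; see also the overview in [9]). For maximal tilts, all three problems are PSPACE-complete [2]. Fekete et al. [10] recently extended PSPACE-completeness of occupancy and reconfiguration under maximal tilts to hole-free boards. They also proved that deciding whether a cell can be vacated is PSPACE-complete for single steps. We know of no earlier hardness result for these problems with a fixed number of rows.

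Our four-direction reduction borrows several general ideas. Running copies of one device from different starting states goes back to Kozen [13] and is used for tilts in [10]. Our potential function is the usual one from uncrossing arguments. Running a computation backward to erase its history is due to Bennett [5]. Our copies end up simulating swaps that are allowed only between related tokens, as in the friends-and-strangers puzzle [14], although we do not use the hardness of that puzzle.

### 1.2 Our Contributions

Our main result is that reconfiguration is PSPACE-complete on combs, a class of monotone boards with two rows (Theorem 6.5). For unlabeled tiles, combs remain NP-hard as long as one horizontal and one vertical direction are available (Theorem 7.3). Table 1 lists the results.

| Tiles | Directions | Geometry | Result | Theorem |
|---|---|---|---|---|
| Labeled or unlabeled | Any | Connected, one row | P | 3.2 |
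| Labeled or unlabeled | No perpendicular pair | Comb | P | 3.2 |
| Unlabeled | 2 or 3, with a perpendicular pair | Comb | NP-complete | 7.3 |
| Labeled or unlabeled | 4 | Comb | PSPACE-complete | 6.5 |

*Table 1. The complexity of single-step reconfiguration.*

With four directions, a comb has no trap that could hold a stray tile, so wrong moves must be punished in another way. We use two kinds of irreversible change. A gap near the end of the open row can be closed but never reopened, which forces the row to move as a rigid tape. Also, copies of a gadget can become more alike but never less alike, which restricts where vertical steps may be made.

## 2 Preliminaries

**Board.** A *board* is a rectangle of grid cells, each *open* or *blocked*. Following [6], it is *connected* if its open cells are connected, and *simple* if they also enclose no hole. It is *monotone* if it is simple and the open cells are contiguous in every column, or in every row.

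A *comb* is a board with two rows and $w$ columns such that the bottom row, the *corridor*, is entirely open, and no two open cells of the top row, the *teeth*, are adjacent. Every comb is monotone.

**Configurations.** A *configuration* places at most one tile on each open cell. Tiles are *labeled* if they are all distinguishable and *unlabeled* if they are all identical.

**Step.** A *step* in direction $d\in\{N,E,S,W\}$ moves every tile one cell in direction $d$, except for tiles that are stuck. A tile is stuck if the next cell in direction $d$ is blocked, is off the board, or holds a stuck tile.

On a comb, steps have the following form (see Figure 1).

- View the corridor as a word of tiles and empty cells. An $E$ step deletes the eastmost empty cell and inserts an empty cell at the west end. A $W$ step is symmetric. These steps do nothing if the corridor is full, and they never affect the teeth.
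- A vertical step acts separately on each pair formed by a tooth and the cell below it. If the pair holds exactly one tile, $N$ puts that tile in the tooth and $S$ puts it in the corridor. Other pairs are unchanged. In particular, a run of vertical steps has the same effect as its last step.

```
#.##.#    #.##.#    #a##c#    #a##c#    #.##c#
a.b.cd    .a.bcd    ...b.d    ....bd    .a..bd
start       E         N         E         S
```

*Figure 1. Four steps on a comb with two teeth. Blocked cells are marked `#` and empty cells are marked with a dot.*

### 2.1 Problem Definition

**Reconfiguration.** Fix a set $D\subseteq\{N,E,S,W\}$. Given configurations $C$ and $C'$ of a board, written out cell by cell, decide whether some sequence of steps with directions in $D$ turns $C$ into $C'$.

## 3 Opposite Directions

**Lemma 3.1.** *From any configuration of a comb, horizontal steps reach only $O(w^3)$ configurations.*

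*Proof.* Number the initially empty corridor cells from west to east. Steps delete only the first or last empty cell and insert only at the ends. Hence the surviving numbers form an interval, and all inserted cells lie at the two ends. The tiles keep their order. The configuration is therefore determined by the interval and the number of inserted cells at the west end. ∎

**Theorem 3.2.** *Labeled and unlabeled reconfiguration are in P on combs if $D\subseteq\{E,W\}$ or $D\subseteq\{N,S\}$, and on connected one-row boards for every $D$.*

*Proof.* Search all reachable configurations. Vertical steps alone reach at most three, and Lemma 3.1 covers horizontal steps. A connected one-row board behaves as a comb without teeth, on which vertical steps do nothing. ∎

## 4 Membership in NP

The next statement is a special case of a theorem in [6]. For combs it has a short proof.

**Theorem 4.1.** *If $|D|\le 3$, labeled and unlabeled reconfiguration on combs are in NP.*

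*Proof.* In a shortest solution every step moves a tile. Each run of vertical steps has length one, and each run of horizontal steps has length $O(w^3)$ by Lemma 3.1. If $N$ or $S$ is unavailable, each tile changes row at most once, so there are $O(w)$ vertical steps. If $E$ or $W$ is unavailable, each tile changes column fewer than $w$ times, so there are $O(w^2)$ horizontal steps. In both cases the solution has polynomial length. ∎

## 5 Tape Systems

Both reductions treat the corridor as a rigid tape sliding under the teeth.

A *tape system* of range $R\ge1$ consists of a finite interval $Q$ of integers, called *cells*, and a nonempty set of *teeth* at integer positions, no two consecutive. We require $[t-R,t]\subseteq Q$ for each tooth $t$. Teeth and cells are distinct *places*, and a *state* puts at most one tile on each place.

At *address* $x\in\{0,\dots,R\}$, tooth $t$ *faces* cell $t-x$. The *operations* $N_x$ and $S_x$ act on every facing pair that holds exactly one tile: $N_x$ puts the tile in the tooth, and $S_x$ puts it in the cell. A sequence of operations is *$D$-admissible* if it uses only the vertical directions in $D$ and, when $W\notin D$, its addresses never decrease.

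**Lemma 5.1.** *Let $E\in D$, and let $\sigma,\tau$ be states of a tape system with the same tiles. In time polynomial in $|Q|$ we can construct configurations $C,C'$ of a comb such that $C$ can be turned into $C'$ using directions in $D$ if and only if a $D$-admissible sequence turns $\sigma$ into $\tau$. This holds for labeled and for unlabeled tiles.*

*Proof.* Let $H$ be $R+2$ plus the number of empty places in $\sigma$. Write $\bullet$ for a tile and $\circ$ for an empty cell. For a state $\rho$ with the same tiles as $\sigma$, let $K(\rho,x)$ be the configuration with corridor

$$\circ^{x}\;\bullet\circ\;\bullet^{H}\;\rho(Q)\;\bullet^{H}\;\circ\bullet\;\circ^{R-x},$$

where $\rho(Q)$ lists the contents of the cells in order. Tooth $t$ is built above the position that cell $t$ has when $x=0$, and holds its content in $\rho$. In the labeled case the added tiles receive fixed new labels. The board has exactly $H$ empty open cells. Set $C=K(\sigma,0)$ and $C'=K(\tau,R)$.

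In $K(\rho,x)$, a vertical step performs $N_x$ or $S_x$. An $E$ step gives $K(\rho,x+1)$ if $x<R$, and a $W$ step gives $K(\rho,x-1)$ if $x>0$. It remains to show that $C'$ is unreachable after an $E$ step at $x=R$ or a $W$ step at $x=0$. We treat the first case, as the second is symmetric.

Call an empty corridor cell a *guard* if exactly one corridor tile lies east of it. Each $K(\rho,x)$ has exactly one guard, and an $E$ step at $x=R$ deletes it. No later step creates a guard:

- A horizontal step preserves the number of corridor tiles east of each surviving empty cell. The inserted cell has either none or all of the corridor tiles east of it, and there are always at least $w-H\ge2$ of those.
- A guard has at most $H$ cells east of it, so it lies in the last $H+1$ columns. These columns contain no tooth, so a vertical step leaves them unchanged.

Since $C'$ has a guard, it is unreachable. ∎

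A *gadget* is a tape system whose cells form the smallest interval allowed by its teeth. Gadgets with the same range can be translated and placed end to end to form one tape system. They then receive the same operations and do not interact. We describe each gadget in its own coordinates.

## 6 Reconfiguration with Four Directions

Suppose the vertices of a graph are partitioned into cliques. A *transversal* is an independent set with one vertex in each of these cliques. A *jump* turns one transversal into another by replacing a single vertex. We reduce from the following form of independent set reconfiguration. Its hardness proof follows Ito et al. [12].

**Lemma 6.1.** *Given a graph $G_0$ partitioned into cliques and transversals $I,J$, it is PSPACE-hard to decide whether jumps can turn $I$ into $J$.*

*Proof.* Gopalan et al. [11] proved that the following is PSPACE-complete: given two satisfying assignments of a 3-CNF formula, decide whether single-variable flips connect them through satisfying assignments.

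Discard clauses that contain complementary literals. Make a clique $\{y,\neg y\}$ for each variable $y$. For each clause, make a clique with one new vertex per literal. Join each clause vertex for a literal $\ell$ to the variable vertex $\neg\ell$. A transversal is then a satisfying assignment together with a choice of one true literal per clause. Let $I$ and $J$ extend the two given assignments.

A jump flips at most one variable. Conversely, if two satisfying assignments differ in one variable, every clause has a literal that is true in both. We jump to these literals and then flip the variable. At the end we adjust the clause choices to match $J$. ∎

### 6.1 Gadget Construction

Form $G$ from $G_0$ by adding three cliques $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$ and joining $c'$ to every vertex of $G_0$ outside $J$. A transversal of $G$ that contains $c'$ must then contain $J$. Let $G$ have $k$ cliques and vertices $v_1,\dots,v_n$, and put $I_0=I\cup\{a,b,c\}$.

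**Addresses.** Give $v_i$ the address $x(v_i)=2ni^2+i$, and let $R=x(v_n)$. No two addresses are consecutive. They also form a Sidon set:

$$x(u)-x(v)=x(z)-x(z')\ \text{ and }\ u\ne v\quad\Longrightarrow\quad (z,z')=(u,v).\tag{1}$$

Indeed, let the four indices be $i,j,i',j'$. Reducing modulo $2n$ gives $i-j=i'-j'\neq0$. It follows that $i^2-j^2=i'^2-j'^2$, and so $i+j=i'+j'$.

**Banks.** A *bank* is a collection of numbered copies of one gadget, possibly with different contents. The *signature* of a place in a bank is the set of copies in which that place is occupied. We describe the initial state $\sigma$ by its signatures. In the labeled case, its tiles receive arbitrary distinct labels.

**Edge Banks.** Each edge $uv$ of $G$ has a bank with copies $1$ and $2$. Its gadget has a *$u$-tooth* at $x(u)$ and a *$v$-tooth* at $x(v)$. At address $x(z)$ these face the cells $x(u)-x(z)$ and $x(v)-x(z)$, which we call the *$u$-cell* and the *$v$-cell* of $z$. By (1), all these cells are distinct, except that the $u$-cell of $u$ is the $v$-cell of $v$. This shared cell will prevent $u$ and $v$ from being selected together.

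Initially the $u$-cells of the vertices in $I_0$ have signature $\{1\}$, and their $v$-cells have signature $\{2\}$. This is consistent because $I_0$ is independent. All other places have signature $\emptyset$.

**Key Bank.** One more bank prevents operations that would lift a tile out of a shared cell with the wrong tooth. Let $p=n-k+1\ge4$. The bank has copies $0,1,\dots,p$ of a gadget with a single tooth at $0$. The *cell of $z$* is $-x(z)$. Let $F=\{1,\dots,p\}$, and call the singletons $\{1\},\dots,\{p\}$ *keys*. Initially:

- the cells of the vertices in $I_0$ have signature $F$;
- the tooth and the cells of the other $n-k$ vertices have distinct keys, with $\{1\},\{2\},\{3\}$ on the cells of $a',b',c'$ respectively;
- all remaining cells have signature $\{0\}$.

**Target.** Write $[u\to v]$ for $N_{x(u)}$ followed by $S_{x(v)}$, and define the sequence

$$\lambda=[a\to a']\,[b\to b']\,[c\to c']\,[b'\to b]\,[c'\to c]\,[a'\to a].$$

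The target $\tau$ is obtained from $\sigma$ by applying $\lambda$ to the key bank alone, leaving the edge banks as they are.

### 6.2 Gadget Functionality

Suppose a tooth and the cell it faces have signatures $U$ and $V$. Then $N_x$ gives the tooth $U\cup V$ and the cell $U\cap V$, while $S_x$ does the opposite. Call an operation *safe* if $U\subseteq V$ or $V\subseteq U$ for every facing pair in every bank. Let $\Phi$ be the sum of $|U|^2$ over the signatures $U$ of all places in all banks.

**Lemma 6.2.** *A safe operation preserves $\Phi$, and every other operation increases it.*

*Proof.* Each facing pair changes $\Phi$ by

$$|U\cup V|^2+|U\cap V|^2-|U|^2-|V|^2=2\,|U\setminus V|\,|V\setminus U|.\qquad∎$$

A state *encodes* an independent set $A$ of $G$ if the following conditions hold.

1. In the key bank, the cells of vertices in $A$ have signature $F$, the cells of other vertices have keys, and the remaining cells have $\{0\}$. No key occurs on two places of this bank.
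2. In the bank of each edge $uv$, the $u$-cells of vertices in $A$ have signature $\{1\}$, their $v$-cells have $\{2\}$, and the remaining cells have $\emptyset$.
3. The state is of one of two types.
   - *Resting:* $|A|=k$, the key bank's tooth has a key, and all teeth of edge banks have $\emptyset$.
   - *Carrying:* $|A|=k-1$, the key bank's tooth has $F$, and in the bank of each edge $uv$ the $u$-tooth has $\{1\}$ and the $v$-tooth has $\{2\}$.

A resting state encodes a transversal. In particular, $\sigma$ encodes $I_0$.

**Lemma 6.3.** *Suppose a state encodes $A$. The safe operations that change it are exactly the following.*

- *If it is resting: $N_{x(z)}$ for $z\in A$. The result is carrying and encodes $A\setminus\{z\}$.*
- *If it is carrying: $S_{x(z)}$ for $z\notin A$ with $A\cup\{z\}$ independent. The result is resting and encodes $A\cup\{z\}$.*

*Each of these is undone, tile by tile, by the opposite operation at the same address.*

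*Proof.* The signature $\{0\}$ is incomparable with $F$ and with every key. A safe operation therefore uses the address of some vertex $z$.

Suppose the state is resting. If $z\notin A$, two distinct keys face each other, so the operation is unsafe. If $z\in A$, a key faces $F$ in the key bank, and in each edge bank the empty teeth face $\{1\}$ and $\{2\}$. Every tooth's signature is thus contained in that of its cell. Hence $S_{x(z)}$ does nothing, while $N_{x(z)}$ exchanges the signatures in each pair and gives the stated result.

Suppose the state is carrying. There are three cases.

- If $z\in A$, every tooth faces a cell with the same signature, and nothing moves.
- If $z\notin A$ has a neighbor in $A$, consider the bank of the edge between them. The tooth belonging to $z$ faces the shared cell. One of the two has signature $\{1\}$ and the other $\{2\}$, so the operation is unsafe.
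- Otherwise $F$ faces a key, and every tooth of an edge bank faces $\emptyset$. Hence $N_{x(z)}$ does nothing, while $S_{x(z)}$ exchanges the signatures in each pair and gives the stated result.

For both listed operations, the opposite operation does nothing to the original state. Two consecutive operations at one address have the effect of the second, which proves the last claim. ∎

So $[u\to v]$ simulates a jump from $u$ to $v$. In each copy of each edge gadget, it carries one tile from the appropriate cell of $u$ to that of $v$. In the key bank, it leaves the tooth's key on the cell of $u$ and takes the key from the cell of $v$.

A long sequence of jumps scrambles the key bank in a way that the reduction cannot predict. We will undo this by running the sequence backward. The purpose of $\lambda$ is to leave a predictable mark before doing so. Call the key bank cells of $a,a',b,b',c,c'$ *special*.

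**Lemma 6.4.** *Consider the key bank of a resting state whose special cells hold the same tiles as in $\sigma$.*

1. *The sequence $\lambda$ puts the keys $\{2\},\{3\},\{1\}$ on the cells of $a',b',c'$ respectively, and restores all other signatures.*
2. *It restores every tile except those on special cells of copies $1,2,3$. These tiles are rearranged among the special cells in a way that does not depend on the rest of the state.*

*Proof.* Let the tooth have key $\{i\}$, so that $i>3$. The six jumps of $\lambda$ act as follows.

| Jump | $a\to a'$ | $b\to b'$ | $c\to c'$ | $b'\to b$ | $c'\to c$ | $a'\to a$ |
|---|---|---|---|---|---|---|
| Key left on the vacated cell | $i$ | 1 | 2 | 3 | 1 | 2 |
| Key on the tooth afterward | 1 | 2 | 3 | 1 | 2 | $i$ |

This proves the first claim. For the second, note that $\lambda$ touches only the tooth and the special cells. We consider each copy in turn.

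- In copy $0$ these places are empty.
- In copies $1,2,3$ the tooth is empty before and after $\lambda$. The effect is thus a rearrangement of the special cells that is determined by their contents.
- In copy $i$ the tooth and the cells of $a,b,c$ are occupied, and the other special cells are empty. The first jump drops the tooth's tile on $a'$ and leaves the tile on $a$ in place. The next four jumps carry the tiles on $b$ and $c$ away and back. The last jump lifts the tile from $a'$, and this tile stays in the tooth because $a$ is occupied.
- In any other copy the tooth is empty, and the occupied special cells are those of $a,b,c$. Each of their tiles is carried away and back. ∎

### 6.3 Formal Proof

**Theorem 6.5.** *With four directions, single-step reconfiguration on combs is PSPACE-complete, both for labeled and for unlabeled tiles.*

*Proof.* The steps can be guessed one at a time, so the problem is in NPSPACE, which equals PSPACE.

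The construction has $O(n^2)$ gadgets with $O(n^3)$ cells each. By Lemmas 5.1 and 6.1, both hardness claims follow from the next two implications.

*If jumps turn $I$ into $J$, then $\sigma$ can be turned into $\tau$ with labels.* The vertices $a,b,c$ have no neighbors in $G_0$, so the jumps are valid in $G$. By Lemma 6.3 they give a sequence $\pi$ of operations from $\sigma$ to a resting state encoding $J\cup\{a,b,c\}$. Let $\pi^{-1}$ consist of the opposite operations in reverse order. It undoes $\pi$ tile by tile, and neither sequence touches a special cell.

Perform $\pi$, then $\lambda$, then $\pi^{-1}$. Since $c'$ has no neighbor in $J$, all six jumps of $\lambda$ are valid. In the edge banks they carry tiles away and back, and so change nothing. By Lemma 6.4, the only effect of $\lambda$ in the key bank is the same rearrangement of special cells that distinguishes $\tau$ from $\sigma$. The sequence $\pi^{-1}$ then restores all other places, and the result is $\tau$.

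*If $\sigma$ can be turned into $\tau$ without labels, then jumps turn $I$ into $J$.* By Lemma 6.4, $\sigma$ and $\tau$ have the same value of $\Phi$. By Lemma 6.2, every operation in the solution is therefore safe. By Lemma 6.3, every state in the solution encodes an independent set, and successive resting states encode transversals that are equal or differ by a jump.

In the key bank, the signature of the cell of $c'$ is $\{3\}$ in $\sigma$ and $\{1\}$ in $\tau$. It changes only when $c'$ enters or leaves the encoded set. Hence one of the transversals contains $c'$, and so contains $J$. Restricting the transversals up to that point to $G_0$ gives jumps from $I$ to $J$. ∎

## 7 Reconfiguration with Two or Three Directions

In this section tiles are unlabeled. We reduce from 3SAT, working first with $S$ operations only.

### 7.1 Gadget Construction

For a formula with $n$ variables, let $M=4n$ and $R=5M$. Assign the *literal addresses* $2,4,\dots,M$ to the $2n$ literals. The address $3M$ is the *deadline*, and larger addresses are *late*. All remaining addresses are *forbidden*.

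In the first four gadget types, all places are initially occupied except for the listed cells, which we call *gaps*.

**Sentinel Gadget.** There is a tooth at $0$ and a gap at $-x$ for every forbidden $x$. The target is the initial state.

**Deadline Gadget.** There is a tooth at $0$ and a gap at $-x$ for every address $x\ge3M$. In the target, the tooth's tile has moved to $-3M$.

**Clause Gadgets.** For each clause, let $X$ be the set of addresses of its literals. The teeth are at $0$ and at $3M-a$ for $a\in X$. The gaps are at $-M-1$ and at $-a$ for $a\in X$. In the target, all teeth are empty and all gaps are filled. Teeth face gaps at the following addresses.

| | Gap $-b$, for $b\in X$ | Gap $-M-1$ |
|---|---|---|
| Tooth $0$ | $b$ | $M+1$ (forbidden) |
| Tooth $3M-a$ | $3M-a+b$ (greater than $2M$) | $4M+1-a$ (late) |

**Variable Gadgets.** For each variable, let $a<b$ be the addresses of its two literals. The teeth are at $a$, $M+b$ and $5M$, and the gaps are at $0$, $M$ and $-3M$. In the target, all teeth are empty and all gaps are filled. Teeth face gaps at the following addresses.

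| | Gap $0$ | Gap $M$ | Gap $-3M$ |
|---|---|---|---|
| Tooth $a$ | $a$ | never | $3M+a$ (late) |
| Tooth $M+b$ | $M+b$ (forbidden) | $b$ | $4M+b$ (late) |
| Tooth $5M$ | $5M$ (late) | $4M$ (late) | never |

**North Gadget.** There is one empty tooth, and every cell is occupied. The target is the initial state.

In each gadget the teeth can be taken at even positions, so no two are consecutive.

### 7.2 Gadget Functionality

Under $S$ operations, an empty tooth stays empty and a filled gap stays filled.

**Lemma 7.1.** *If the formula is satisfiable, the target is reached by $S$ operations at increasing addresses.*

*Proof.* Use, in increasing order, the addresses of the true literals, the deadline, and all late addresses. The sentinel and north gadgets never change, and the deadline gadget reaches its target.

In a clause gadget, tooth $0$ fills gap $-a$, where $a$ is the address of the clause's first true literal. At the deadline, each tooth $3M-b$ with $b\neq a$ fills gap $-b$. Only tooth $3M-a$ and gap $-M-1$ remain, and they meet at a late address.

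In a variable gadget, exactly one of $a,b$ is used. If it is $a$, then tooth $a$ fills gap $0$, and at late addresses teeth $5M$ and $M+b$ fill gaps $M$ and $-3M$ respectively. If it is $b$, then tooth $M+b$ fills gap $M$, and at late addresses teeth $a$ and $5M$ fill gaps $-3M$ and $0$ respectively. ∎

**Lemma 7.2.** *If the target is reached by $S$ operations, in any order, then the formula is satisfiable.*

*Proof.* The sentinel gadget shows that no forbidden address is used. The deadline gadget shows that the deadline is used, and that its first use precedes every late address. So only literal addresses occur before that first use. Call the corresponding literals *chosen*.

Suppose a clause has no chosen literal. Nothing moves in its gadget before the deadline, at which point each tooth $3M-a$ fills gap $-a$. Tooth $0$ could then be emptied only at a forbidden address, a contradiction.

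Suppose both literals of a variable are chosen. Then teeth $a$ and $M+b$ of its gadget fill gaps $0$ and $M$ before the deadline. Tooth $5M$ can never be emptied, again a contradiction.

The chosen literals are therefore consistent and meet every clause. ∎

### 7.3 Formal Proof

**Theorem 7.3.** *Let $D$ consist of two or three directions, at least one horizontal and one vertical. Then single-step reconfiguration of unlabeled tiles on combs is NP-complete.*

*Proof.* Membership is Theorem 4.1. For $D=\{S,E\}$ and $D=\{S,E,W\}$, hardness follows from Lemmas 5.1, 7.1 and 7.2.

For $D=\{N,S,E\}$, take a $D$-admissible solution. Operations at the same address are consecutive, so we may keep only the last one at each address. The addresses now strictly increase. If an $N$ operation remains, the first one empties a cell of the north gadget. That cell is never faced again, contradicting the target. So only $S$ operations remain, and the same three lemmas apply.

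Exchanging occupied and empty places in a tape system exchanges the roles of $N_x$ and $S_x$. This gives hardness for $\{N,E\}$ and $\{N,E,W\}$. Reflecting the comb from east to west gives the remaining sets $\{S,W\}$, $\{N,W\}$ and $\{N,S,W\}$. ∎

## 8 Conclusion and Future Work

Adding single-cell notches to one side of a corridor takes reconfiguration from P to PSPACE-complete. For unlabeled tiles, we have determined the complexity on these boards for every set of directions.

Three questions remain. For labeled tiles on combs with two or three directions that include a perpendicular pair, we have shown only membership in NP. Our reductions rely on the target describing the whole board, so they do not settle relocation on two rows. Finally, combs are monotone but generally not convex, and we do not know the complexity of reconfiguration when each of the two rows is a single open interval.
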